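\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ARE}{\mathrm{ARE}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\MB}{\mathrm{MB}}

\title{Dominating the Density Power Divergence:\\ Simultaneous Gains in Efficiency and Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The density power divergence (DPD) is a standard means of trading efficiency for robustness. Roy, Chakraborty, Bhadra and Basu introduced the larger $\phi$-DPD family of Bregman divergences. They proved that it contains estimators more efficient than a given minimum DPD estimator, and suggested by simulation that robustness can be gained at the same time. We prove that it can. In a general class of continuous models, every minimum DPD estimator that is not fully efficient is beaten by a $\phi$-DPD in both efficiency and gross error sensitivity. In linear regression with smooth symmetric log-concave errors, an explicit tuning rule gives the logarithmic $\phi$-DPD a higher efficiency, a higher breakdown point, and a smaller maximum bias at every level of contamination below breakdown. For a small DPD parameter $\alpha$, the loss of efficiency falls from order $\alpha^2$ to $\exp\{-(1+o(1))/\alpha\}$, and this exponent is optimal. Finally, we determine when a single divergence can dominate over a range of scales in the $d$-variate normal model. For $\alpha\le 1/(d+1)$, this is possible on an interval of scales if and only if the interval is bounded above.
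\end{abstract}

\section{Introduction}

A minimum divergence estimator selects the model density that is closest to the data. The choice of divergence determines both how precise the estimator is when the model holds and how far outliers can move it. Bregman divergences are convenient for this purpose because they can be minimized without density estimation. The best known of them is the density power divergence (DPD) of \cite{bhhj}. The minimum DPD estimator (MDPDE) weights the score by the $\alpha$-th power of the model density.

Several larger Bregman families have been proposed with the aim of improving on the MDPDE; see, for example, \cite{mmb}, \cite{pb} and \cite{smb}. Our starting point is the $\phi$-DPD family of Roy, Chakraborty, Bhadra and Basu \cite{rcbb}, and in particular its logarithmic member, the L$\phi$DPD, which has two tuning parameters $(\beta,\gamma)$. Theorem 2 of \cite{rcbb} states that if the MDPDE at $\beta$ is more efficient than the MDPDE at $\alpha$, then so is the $\phi$-DPD estimator at $(\beta,\gamma)$ for some $\gamma$. The proof lets $\gamma\to0$, and it does not compare the robustness of the two estimators. The central claim of that paper, that the MDPDE can be beaten in both respects at once, is supported there by simulation. As far as we know, it has not been proved for this family or for the others cited above.

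Recent theory for such estimators has concentrated on the breakdown point. Lower bounds for the MDPDE are given in \cite{rsgb} and \cite{jrbg}. In \cite{rbgb} the asymptotic variance is minimized under a breakdown constraint within the generalized alpha-beta family. That family transforms integrals of powers of the densities, and does not contain the $\phi$-DPD.

The closest results in spirit belong to classical robustness theory. Hampel's optimal estimators \cite{hrrs} minimize the variance under a bound on the influence function, but in general they are not minimum Bregman divergence estimators. In regression, the maximum bias of M-estimators with bounded loss was derived in \cite{myz}. Loss functions that minimize it under an efficiency constraint were found in \cite{yz} for infinitesimal contamination and in \cite{syz} for a given level of contamination. Under the Gaussian model, \cite{bmt} constructed constrained M-estimators that dominate S-estimators in maximum bias while being more efficient.

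In this paper we strengthen the efficiency comparison of \cite{rcbb} to a comparison of efficiency and robustness together. Theorem \ref{t1} does so in general parametric models. Theorem \ref{t2} does so in regression, for the L$\phi$DPD itself and for the entire maximum bias curve, and Theorem \ref{t3} shows that the resulting gain has the best possible exponential order. Theorem \ref{t4} gives the exact limit to such improvements in the normal model with unknown scale.

\section{The Bregman Divergence and Its Weight Function}

Let $\{f_\theta:\theta\in\Theta\subseteq\mathbb R^p\}$ be a family of densities with score $u_\theta=\nabla\log f_\theta$. The Bregman divergence generated by a strictly convex function $B$ is
\[
\int\{B(g)-B(f_\theta)-(g-f_\theta)B'(f_\theta)\}.
\]
It depends on $B$ only through $w(t)=tB''(t)$, and the corresponding estimator solves
\[
\frac1n\sum_{i=1}^n u_\theta(X_i)\,w(f_\theta(X_i))=\int u_\theta\, w(f_\theta)f_\theta .
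\]
We call any continuous positive function $w$ on $(0,\infty)$ a \emph{weight}. Proportional weights give the same estimator.

Fix $\theta$, drop it from the notation, and let $E$ denote expectation under $f$. Put
\[
J_w=E[uu^Tw(f)],\qquad \zeta_w=E[u\,w(f)],\qquad K_w=E[uu^Tw(f)^2]-\zeta_w\zeta_w^T .
\]
Under the usual regularity conditions (see \cite[Section 3]{rcbb}), the asymptotic covariance matrix and the influence function at the model are
\begin{equation}\label{VIF}
V_w=J_w^{-1}K_wJ_w^{-1},\qquad \IF_w(x)=J_w^{-1}\{u(x)w(f(x))-\zeta_w\}.
\end{equation}
Our statements about efficiency and influence are statements about these quantities. With $I=E[uu^T]$ and a fixed norm $\|\cdot\|$ on $\mathbb R^p$, the asymptotic relative efficiency and the gross error sensitivity are
\[
\ARE_w=(\det I\,\det V_w)^{-1/p},\qquad \Gamma_w=\sup_x\|\IF_w(x)\| .
\]

\subsection{The DPD and the $\phi$-DPD}

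The DPD has weight $t^\alpha$, and the L$\phi$DPD has weight
\[
w_{\beta,\gamma}(t)=t^\beta\,\ell(\gamma/t),\qquad \ell(y)=\frac{\log(1+y)}{y}.
\]
We use the subscripts $\alpha$ and $\beta,\gamma$ for these two cases. The function $\ell$ decreases strictly from $1$ to $0$, and
\begin{equation}\label{ell}
\ell(y)\le y^{-1/2},\qquad 1-\ell(y)\le \min(1,y/2),\qquad \lim_{y\to0}\frac{1-\ell(y)}{y}=\frac12 .
\end{equation}

Call $w$ a \emph{$\phi$-weight} if it is strictly increasing and $w(t)=o(t^b)$ as $t\to0$ for every $b\in(0,1)$. These are conditions (P1)--(P3) of \cite{rcbb}. Their condition (P4) asks that $w$ belong to a family $t^{1+\beta}\phi(t,\gamma)$, $0<\gamma\le1$, in which $\phi$ is continuous and positive and tends to $1/t$ as $\gamma\to0$. The family $\gamma w+(1-\gamma)w_{\beta,\gamma}$ has this form, consists of $\phi$-weights, and equals $w$ at $\gamma=1$. Thus every $\phi$-weight is the weight of a $\phi$-DPD.

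\section{Domination in a General Parametric Model}

Fix $\theta$ and $\alpha>0$. Let $\Lambda$ be the set of limit points of sequences $f(x_n)$ along which $\|\IF_\alpha(x_n)\|\to\Gamma_\alpha$. These are the density levels at which the influence function of the MDPDE peaks. We use three assumptions.

\medskip
\noindent(A1) The density $f$ is positive and bounded on the sample space, $Eu=0$, and $I$ is finite and positive definite.

\medskip
\noindent(A2) The function $uf^\alpha$ is bounded, and $u(x_n)f(x_n)^\alpha\to0$ whenever $f(x_n)\to0$.

\medskip
\noindent(A3) $P\{f(X)\in\Lambda\}=0$.

\begin{thm}\label{t1}
Assume (A1)--(A3) and $\ARE_\alpha<1$. Then there is a $\phi$-weight $w$ such that
\[
\ARE_w>\ARE_\alpha\qquad\text{and}\qquad \Gamma_w<\Gamma_\alpha .
\]
If $\partial V_\alpha/\partial\alpha$ is positive definite, then $w$ can be chosen so that, in addition, $V_\alpha-V_w$ is positive definite.
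\end{thm}

The condition $\ARE_\alpha<1$ is necessary. It is implied by the hypothesis in \cite[Theorem 2(b)]{rcbb} that some other MDPDE is more efficient.

\begin{remark}
Assumption (A3) is mild for continuous models. Suppose that (A1) and (A2) hold, the norm is Euclidean, and the sample space is an open interval. Suppose also that $f$ and $u$ are real analytic in $x$, and that $f$ has limits at both ends of the interval, one of which is zero. By Step 1 in the proof of Theorem \ref{t1}, the analytic function $\|\IF_\alpha\|^2$ is not constant. Hence $\Lambda$ is countable. Each level set of $f$ is also countable, so (A3) holds. This covers the normal, logistic, Cauchy and exponential models with all their parameters unknown.
\end{remark}

\section{The L$\phi$DPD in Linear Regression}

The gross error sensitivity describes infinitesimal contamination only. In regression we can treat all levels of contamination together, and we need no divergence other than the L$\phi$DPD. Let $H_0$ be the distribution of $(X,Y)$, where $Y=X^T\theta_0+\xi$ and the error $\xi$ has a known density $f$.

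\medskip
\noindent(R1) $X$ is independent of $\xi$, and $\Sigma=E[XX^T]$ is finite and positive definite.

\medskip
\noindent(R2) $f=f(0)e^{-R}$, where $R$ is even, convex and continuously differentiable on $\mathbb R$, $R(y)>0$ for $y\ne0$, and $R'(y)/R(y)\to0$ as $y\to\infty$.

\medskip
An intercept and discrete covariates are allowed. The normal, logistic and hyperbolic secant densities satisfy (R2), as do the densities proportional to $\exp(-|y|^q)$ with $q>1$. The asymptotic covariance matrix is $\Sigma^{-1}$ times the asymptotic variance in the location model $f(y-\theta)$, so the efficiency is the same as in that model.

\subsection{The Maximum Bias}

The minimum Bregman divergence functional at a distribution $H$ maximizes $E_HB'(f(Y-X^T\theta))$, since the remaining terms do not involve $\theta$. We say that $w$ has \emph{bounded loss} if $\int_0^1w(t)\,dt/t<\infty$. This holds for the DPD and for every $\phi$-DPD. In this case the functional minimizes $E_H\rho_w(Y-X^T\theta)$, where
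\begin{equation}\label{rho}
\rho_w(y)=\int_0^{R(y)}\pi_w(r)\,dr,\qquad
\pi_w(r)=\frac{w(f(0)e^{-r})}{\int_0^\infty w(f(0)e^{-s})\,ds}.
\end{equation}

For $0<\epsilon<1$, the maximum bias $\MB_w(\epsilon)$ is the supremum of $\limsup_n\|\theta_n-\theta_0\|$ over all $H=(1-\epsilon)H_0+\epsilon Q$ and all minimizing sequences $(\theta_n)$ of this criterion. Here $Q$ is an arbitrary distribution on $\mathbb R^{p+1}$. The use of minimizing sequences avoids any assumption that the minimizer exists or is unique. The breakdown point is $\epsilon_w^*=\inf\{\epsilon:\MB_w(\epsilon)=\infty\}$.

\subsection{Choosing $(\beta,\gamma)$}

Given $0<\beta<\alpha\le1$, put $\gamma(\alpha,\beta)=cf(0)$, where $c>0$ solves
\begin{equation}\label{rule}
(1+\beta)\int_0^\infty e^{-\beta r}\,\ell(ce^r)\,dr=\frac{1+\alpha}{\alpha}.
\end{equation}
As a function of $c$, the left side decreases strictly and continuously from $(1+\beta)/\beta$ to $0$, so there is exactly one solution. The rule involves the model only through $f(0)$.

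\begin{thm}\label{t2}
Assume (R2). There is $\delta_0>0$, depending only on $f$, with the following property. Let $0<\beta<\alpha\le1$, $\alpha-\beta\le\delta_0$ and $\gamma=\gamma(\alpha,\beta)$. Then $\gamma\le1$, and for every design satisfying (R1) and every norm:

\noindent(a) $\ARE_{\beta,\gamma}>\ARE_\alpha$.

\noindent(b) $\epsilon^*_{\beta,\gamma}>\epsilon^*_\alpha$.

\noindent(c) $\MB_{\beta,\gamma}(\epsilon)<\MB_\alpha(\epsilon)$ for all $0<\epsilon<\epsilon^*_{\beta,\gamma}$. For all other $\epsilon\in(0,1)$ both sides are infinite.
\end{thm}

Thus every MDPDE with $0<\alpha\le1$ is strictly dominated by a minimum L$\phi$DPD estimator, and the same estimator serves for all designs and all levels of contamination.

\subsection{The Size of the Gain}

When $\alpha\le\delta_0$, Theorem \ref{t2} allows every $\beta\in(0,\alpha)$. A very small $\beta$ then removes almost all of the loss of efficiency.

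\begin{thm}\label{t3}
Assume (R1) and (R2). There are constants $C_1,C_2>0$, depending only on $f$, for which the following hold.

\noindent(a) $1-\ARE_\alpha\sim C_1\alpha^2$ as $\alpha\to0$.

\noindent(b) Let $0<\alpha\le1$. If $w$ has bounded loss and $\MB_w(\epsilon)\le\MB_\alpha(\epsilon)$ for all sufficiently small $\epsilon$, then $1-\ARE_w\ge C_2e^{-1/\alpha}$.

\noindent(c) If $0<\beta\le e^{-1/\alpha}$ and $\gamma=\gamma(\alpha,\beta)$, then
\[
1-\ARE_{\beta,\gamma}=\exp\{-(1+o(1))/\alpha\}\qquad\text{as }\alpha\to0 .
\]
\end{thm}

\subsection{Normal Errors}

For normal errors, a given pair $(\alpha,\beta)$ can be checked by evaluating one integral.

\begin{prop}\label{p1}
Let $f$ be normal, assume (R1), and let $0<\beta<\alpha\le1$ and $\gamma=\gamma(\alpha,\beta)$. Let $T$ be gamma distributed with shape $3/2$ and unit scale. Conclusions (b) and (c) of Theorem \ref{t2} hold whenever
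\begin{equation}\label{check}
(1+\beta)E\{e^{-\beta T}\ell(ce^T)\}>(1+\alpha)^{-1/2}.
\end{equation}
\end{prop}

As an illustration, take $\alpha=0.2$, for which the MDPDE has efficiency $95.9\%$. As $\beta\to0$, Eq.~\ref{rule} becomes $\ell(c)+\log(1+1/c)=6$, so that $c<1/(e^5-1)<0.0068$. The variable $A=1-\ell(ce^T)$ is then at most $\min(1,e^{T-L})$, where $e^{-L}=0.0034$. Since $P(T>L)<0.01$,
\[
EA<\frac{4L^{3/2}e^{-L}}{3\sqrt\pi}+0.01<0.045,\qquad
EA^2<\frac{2L^{1/2}e^{-L}}{\sqrt\pi}+0.01<0.02 .
\]
In the limit, Eq.~\ref{check} holds because $0.955>1.2^{-1/2}$, and the efficiency exceeds $(1+0.02/0.955^2)^{-1}>0.978$. By continuity, for all small $\beta>0$ the minimum L$\phi$DPD estimator has efficiency above $97.8\%$, together with a higher breakdown point and a lower maximum bias curve than this MDPDE.

\section{The Normal Model with Unknown Scale}

The weight in Theorem \ref{t1} may depend on $\theta$, although it does not in a location family. We now ask whether one weight can dominate over a whole range of scales. Consider the model $N_d(\mu,\sigma^2I_d)$ with $\mu$ and $\sigma$ both unknown, and use the Euclidean norm. We consider weights for which the quantities in Eq.~\ref{VIF} exist.

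Put $k=d/2+1$, let $T$ be gamma distributed with shape $k$ and unit scale, and write
\[
s=s(\sigma)=\tfrac d2\log(2\pi\sigma^2),\qquad W(z)=w(e^{-z}).
\]
With $Z=(X-\mu)/\sigma$, the model density equals $\exp(-s-\|Z\|^2/2)$. Also $E[Z_1^2F(\|Z\|^2/2)]=EF(T)$ for every nonnegative function $F$. By symmetry, $J_w$ and $K_w$ are block diagonal and the location part of $\zeta_w$ vanishes. Hence the estimator of $\mu$ has asymptotic covariance matrix $\sigma^2V_w(\sigma)I_d$ and gross error sensitivity $\sigma\Gamma_w(\sigma)$, where
\begin{equation}\label{norm}
V_w(\sigma)=\frac{E[W(s+T)^2]}{\{EW(s+T)\}^2},\qquad
\Gamma_w(\sigma)=\frac{\sup_{r>0}\sqrt{2r}\,W(s+r)}{EW(s+T)} .
\end{equation}
For the DPD these quantities do not depend on $\sigma$. In this model we denote them by
\[
V_\alpha=\frac{(1+\alpha)^{2k}}{(1+2\alpha)^k},\qquad \Gamma_\alpha=\frac{(1+\alpha)^k}{\sqrt{e\alpha}} .
\]
The variance $V_\alpha$ increases with $\alpha$. The sensitivity $\Gamma_\alpha$ decreases strictly from infinity until $\alpha=1/(d+1)$ and increases afterwards. For these two criteria, therefore, an MDPDE with $\alpha>1/(d+1)$ is already dominated by another MDPDE.

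\begin{thm}\label{t4}
(a) For every $\alpha>0$ and $0<\sigma_1<\infty$ there is a $\phi$-weight with the following property. At every $(\mu,\sigma)$ with $\sigma\le\sigma_1$, the estimators of $\mu$ and of $\sigma$ each have strictly smaller asymptotic variance and strictly smaller gross error sensitivity than those of the MDPDE at $\alpha$.

\noindent(b) Let $0<\alpha\le1/(d+1)$ and $\sigma_0>0$. If a weight $w$ satisfies
\[
V_w(\sigma)\le V_\alpha\quad\text{and}\quad\Gamma_w(\sigma)\le\Gamma_\alpha\qquad\text{for all }\sigma\ge\sigma_0,
\]
then $w(t)$ is a constant multiple of $t^\alpha$ for $0<t\le(2\pi\sigma_0^2)^{-d/2}$.

\noindent(c) For every weight and every $\sigma_0>0$, $\sup_{\sigma\ge\sigma_0}\Gamma_w(\sigma)\ge\Gamma_{1/(d+1)}$.
\end{thm}

For $\alpha\le1/(d+1)$, parts (a) and (b) show that the MDPDE can be dominated throughout an interval of scales if and only if the interval is bounded above.

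Parts (b) and (c) also give an optimality property of the DPD. If $\sup_{\sigma>0}\Gamma_w(\sigma)$ is finite, it equals $\Gamma_\alpha$ for exactly one $\alpha\le1/(d+1)$. Then $\sup_{\sigma>0}V_w(\sigma)>V_\alpha$ unless $w$ is proportional to $t^\alpha$. So these DPDs form exactly the Pareto frontier of worst case variance against worst case sensitivity among all Bregman divergences. The DPD was characterized through affine invariance in \cite{kf}. Here no invariance is assumed, and the conclusion is in the spirit of the Hunt--Stein theorem.

\section{Summary}

The $\phi$-DPD family improves on the DPD in efficiency and robustness simultaneously. In regression the L$\phi$DPD does so over the whole maximum bias curve, and for small $\alpha$ its loss of efficiency has the smallest possible exponential order. In the normal model, an upper bound on the scale is exactly the information needed to improve on an MDPDE with $\alpha\le1/(d+1)$ by a fixed Bregman divergence.

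\begin{remark}
Theorems \ref{t1} and \ref{t4}(a) assert strict improvement, but give no lower bound on its size. Assumption (A3) excludes discrete models. Theorems \ref{t2} and \ref{t3} treat the error density, including its scale, as known.
\end{remark}

\begin{remark}
The breakdown points in Theorem \ref{t2} are below $1/2$, as Lemma \ref{l2} shows. This does not conflict with \cite[Theorem 3]{rcbb}, which concerns the location model and restricts the contaminating distributions. We allow arbitrary contamination, including point masses at high leverage.
\end{remark}

\section{Proof of Theorems}

Throughout, $C$ denotes a positive constant whose value may change from line to line.

\subsection*{Proof of Theorem \ref{t1}}

\begin{proof}
Write $J,K,\zeta,V,\IF,\Gamma$ for the quantities belonging to the weight $t^\alpha$. Following Hampel's idea of clipping the influence function, we lower the weight near $\Lambda$. This costs very little efficiency, and a second perturbation more than recovers the cost.

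\emph{Step 1: $\Gamma_0:=\|J^{-1}\zeta\|$ is smaller than $\Gamma$.} Choose a vector $a$ of dual norm one with $-a^TJ^{-1}\zeta=\Gamma_0$. The variable $a^TJ^{-1}u$ has mean zero and positive variance, so it is positive at some $x$. At that point $\|\IF(x)\|\ge a^T\IF(x)>\Gamma_0$. By (A2), $\|\IF(x_n)\|\to\Gamma_0$ whenever $f(x_n)\to0$. Hence the closed and bounded set $\Lambda$ is a compact subset of $(0,\infty)$.

\emph{Step 2: a direction that raises the efficiency.} Let $v$ be bounded on $(0,\sup f]$, and let a dot denote the derivative at $s=0$ along $t^\alpha+sv(t)$. Then
\[
\dot J=E[uu^Tv(f)],\quad \dot\zeta=E[u\,v(f)],\quad
\dot K=2E[uu^Tf^\alpha v(f)]-\zeta\dot\zeta^T-\dot\zeta\zeta^T .
\]
The derivative of $\log\det V$ is $\mathcal L(v)=\tr(K^{-1}\dot K)-2\tr(J^{-1}\dot J)$. All these expressions are linear in $v$ and continuous under bounded almost sure convergence of $v(f(X))$.

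The covariance of $uf^\alpha$ with $u$ is the positive definite matrix $J$. Thus $K\succeq JI^{-1}J$, so that $K$ is invertible and $I-V^{-1}\succeq0$. The last matrix is nonzero because $\ARE_\alpha<1$. For $v\equiv1$ we have $\dot J=I$, $\dot\zeta=0$ and $\dot K=2J$, and therefore
\[
\mathcal L(1)=-2\tr\{J^{-1}(I-V^{-1})\}<0 .
\]
By approximation, there is $v_1\in C_c^1(0,\infty)$ with $\mathcal L(v_1)<0$.

\emph{Step 3: clipping.} Choose $\chi_n\in C^1_c(0,\infty)$ with values in $[0,1]$, each equal to one on a neighbourhood of $\Lambda$, such that $\chi_n\to1_\Lambda$ pointwise. By (A3), $\chi_n(f(X))\to0$ almost surely. Take $v(t)=\lambda v_1(t)-t^\alpha\chi_n(t)$ with $\lambda>0$, and put $w_s(t)=t^\alpha+sv(t)$. Since $uf^\alpha$ is bounded, we have, uniformly in $x$,
\[
\IF_{w_s}=\IF-s\chi_n(f)J^{-1}uf^\alpha+s\,\Psi+O(s^2),\qquad
\Psi=J^{-1}\{\lambda u\,v_1(f)-\dot\zeta-\dot J\,\IF\}.
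\]
As $n\to\infty$, $\sup_x\|\Psi\|\le C\lambda+o(1)$ and $\mathcal L(v)=\lambda\mathcal L(v_1)+o(1)$. Fix first $\lambda$ and then $n$ so that $\sup_x\|\Psi\|\le(\Gamma-\Gamma_0)/2$ and $\mathcal L(v)<0$.

Where $\chi_n(f(x))=1$, the first two terms of the expansion add up to $(1-s)\IF-sJ^{-1}\zeta$. At such points
\[
\|\IF_{w_s}(x)\|\le\Gamma-s(\Gamma-\Gamma_0)/2+O(s^2).
\]
Over the remaining points the supremum of $\|\IF\|$ is smaller than $\Gamma$, by the definition of $\Lambda$. Hence $\Gamma_{w_s}<\Gamma$ and $\det V_{w_s}<\det V$ for small $s>0$. As $v\in C_c^1(0,\infty)$, the function $w_s$ is positive and strictly increasing for small $s$.

\emph{Step 4: the behaviour at zero.} The function $w(t)=w_s(t)\min(1,t/\tau)$ is a $\phi$-weight. By dominated convergence and (A2), $V_w\to V_{w_s}$ and $\Gamma_w\to\Gamma_{w_s}$ as $\tau\to0$. A small $\tau$ proves the first assertion.

For the second assertion, the bounded direction $v(t)=-t^\alpha\log t$ gives $\dot V=-\partial V_\alpha/\partial\alpha$. We may therefore choose $v_1$ in Step 2 so that $\dot V$ is negative definite. Steps 3 and 4 then apply with $\dot V$ in place of $\mathcal L$.
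\end{proof}

\subsection*{Two Lemmas for the Regression Model}

Let $a=a(r)$ be the inverse of $R$ on $[0,\infty)$. For $r\ge0$ and $t>0$ define $S(r)=P\{R(\xi)>r\}$ and
\[
q_t(r)=P\{R(\xi-t)>r\}-S(r)=\int_0^t\{f(a-s)-f(a+s)\}\,ds .
\]
Put $m_t=q_t/t^2$ and $m_0(r)=|f'(a)|=f(0)R'(a)e^{-r}$. Then $m_t(r)$ is continuous in $t\in[0,\infty)$. Integrals without limits are taken over $r\in(0,\infty)$. By Eq.~\ref{rho},
\[
D_w(t):=E\rho_w(\xi-t)-E\rho_w(\xi)=\int\pi_wq_t\qquad(t>0).
\]
The function $D_w$ is even and continuous, and on $[0,\infty)$ it increases strictly from $0$ to $D_w(\infty)=1-\int\pi_wS$. The substitution $r=R(y)$ in Eq.~\ref{VIF} gives
\begin{equation}\label{are}
\ARE_w=\frac{(\int m_0\pi_w)^2}{\int m_0\,\int m_0\pi_w^2}.
\end{equation}

\begin{lem}\label{l1}
(i) For each $t\ge0$, $e^rm_t(r)$ is nondecreasing and not constant. The function $e^rS(r)$ is nonincreasing and not constant. In particular $S(r)\le e^{-r}$.

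\noindent(ii) The function $m_t(r)$ is bounded in $(t,r)$. For $t_0>0$ and $b\in(0,1)$ there is $C$ such that $m_t(r)\le Ce^{-(1-b)r}$ for all $t\le t_0$ and $r\ge0$.
\end{lem}

\begin{proof}
(i) We have $e^r=f(0)/f(a)$. By convexity of $R$, the functions $R'(a)$ and $f(a-s)/f(a)$ are nondecreasing in $a$, while $f(a+s)/f(a)$ is nonincreasing. Since $S(r)=2\int_0^\infty f(a+s)\,ds$, both monotonicity statements follow. The function $e^rm_t(r)$ is zero at $r=0$ and positive for $r>0$. As $f'(0)=0$, the derivative of $e^rS(r)$ with respect to $a$ at $a=0$ is $-2f(0)$. So neither function is constant.

(ii) By the mean value theorem, $m_t(r)\le\sup_{|y-a|\le t}|f'(y)|$. By (R2), $|R'|\le C(1+R)$, and hence $|f'(y)|\le Ce^{-(1-b/2)R(y)}$. This gives boundedness. For $|y-a|\le t_0$, convexity and (R2) give $R(y)\ge R(a)-t_0R'(a)\ge(1-b/2)r-C$, and the stated bound follows.
\end{proof}

The next lemma is a fixed scale version of the maximum bias formula of \cite{myz}. We include the argument because our design and norm are arbitrary. Put $\bar D_w(v)=ED_w(X^Tv)$ and $\nu=\inf_{v\ne0}P(X^Tv\ne0)$.

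\begin{lem}\label{l2}
We have $\nu>0$. If $w$ has bounded loss and $\kappa=\epsilon/(1-\epsilon)$, then
\[
\MB_w(\epsilon)=\sup\{\|v\|:\bar D_w(v)\le\kappa\}.
\]
The set on the right is compact if $\kappa<\nu D_w(\infty)$, and is unbounded otherwise.
\end{lem}

\begin{proof}
By Fatou's lemma, $P(X^Tv\ne0)$ is lower semicontinuous on the unit sphere. So $\nu$ is attained, and it is positive by (R1). The function $\bar D_w$ is continuous and strictly increasing along rays from the origin. Fatou's lemma gives $\liminf_{\|v\|\to\infty}\bar D_w(v)\ge\nu D_w(\infty)$, while $\bar D_w<\nu D_w(\infty)$ on a ray where $\nu$ is attained. This proves the last assertion.

Compare a minimizing sequence $(\theta_n)$ with $\theta_0$. Since $0\le\rho_w\le1$, we obtain $\limsup\bar D_w(\theta_n-\theta_0)\le\kappa$. In the compact case, $\theta_n-\theta_0$ is therefore bounded and its limit points lie in the set. This gives the upper bound, which is trivial in the other case.

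For the lower bound, take $v\neq0$ with $\bar D_w(v)<\kappa$, and $z$ of dual norm one with $z^Tv=\|v\|$. Let $Q$ be the point mass at $(jz,\,jz^T(\theta_0+v))$. Up to a constant, the criterion at $\theta_0+v'$ is
\[
(1-\epsilon)\bar D_w(v')+\epsilon\rho_w\big(jz^T(v-v')\big).
\]
Its value at $v'=v$ does not depend on $j$ and is less than $\epsilon$. On the ball $\|v'\|\le\|v\|-\tau$, where $\tau>0$, it is at least $\epsilon\rho_w(j\tau)$, which tends to $\epsilon$ as $j\to\infty$. For large $j$, every minimizing sequence thus eventually leaves this ball. Hence $\MB_w(\epsilon)\ge\|v\|$. Such $v$ are dense in $\{\bar D_w\le\kappa\}$, by strict monotonicity along rays.
\end{proof}

\subsection*{Proof of Theorem \ref{t2}}

\begin{proof}
Parts (b) and (c) follow from the inequality
\begin{equation}\label{goal}
D_{\beta,\gamma}(t)>D_\alpha(t)\qquad\text{for all }t\in(0,\infty],
\end{equation}
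which involves neither the design nor the norm. Indeed, by Lemma \ref{l2} the case $t=\infty$ gives (b). For $\epsilon<\epsilon^*_{\beta,\gamma}$, let $v\ne0$ attain the supremum in Lemma \ref{l2} for the L$\phi$DPD. Then $\bar D_\alpha(v)<\bar D_{\beta,\gamma}(v)\le\kappa$. So $\bar D_\alpha(\lambda v)\le\kappa$ for some $\lambda>1$, and this gives (c).

Put $\delta=\alpha-\beta$. By compactness it is enough to consider a sequence of pairs $(\alpha,\beta)$ with $\delta\to0$ and $\alpha\to\alpha_*\in[0,1]$, and to show that $\gamma\le1$, part (a) and Eq.~\ref{goal} hold eventually. All limits below are taken along this sequence.

\emph{Step 1: the effect of the factor $\ell$.} We show that $c\to0$, so that eventually $\gamma\le1$, and that for some fixed $b\in(0,1)$,
\begin{equation}\label{small}
\mathcal E_b:=\int e^{-(1-b+\beta)r}\{1-\ell(ce^r)\}\,dr=o(\alpha\delta).
\end{equation}
Eq.~\ref{rule} is equivalent to
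\begin{equation}\label{eta}
\eta:=\int\beta e^{-\beta r}\{1-\ell(ce^r)\}\,dr=\frac{\delta}{\alpha(1+\beta)} .
\end{equation}

Suppose first that $\alpha_*>0$. Then $1-\ell(c)\le\eta\to0$, so $c\to0$. By Eq.~\ref{ell} and Fatou's lemma,
\[
\liminf\frac\eta c\ge\frac{\alpha_*}2\int e^{(1-\alpha_*)r}\,dr=\infty .
\]
Thus $c=o(\delta)$. With $b=\alpha_*/2$ we get $\mathcal E_b\le c/\{2(\beta-b)\}=o(\alpha\delta)$.

Suppose next that $\alpha_*=0$, and assume $\alpha\le1/2$. If $c\ge1$, the bound $\ell(y)\le y^{-1/2}$ makes the left side of Eq.~\ref{rule} at most $2$, which is impossible. So $c<1$. Restricting the integral in Eq.~\ref{eta} to $r\ge\log(1/c)$ and using the same bound gives $\eta\ge c^\beta/(1+2\beta)$. Therefore
\begin{equation}\label{cbound}
c\le e^2(\delta/\alpha)^{1/\beta}\le e^2\min(e^{-1},\delta/\alpha)^{1/\alpha},
\end{equation}
where we used $\delta/\alpha=1-\beta/\alpha\le e^{-\beta/\alpha}$ and $\beta<\alpha$. Take $b=1/4$. Since $1-\ell(y)\le y^{1/2}$,
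\[
\mathcal E_b\le4\sqrt c\le4e^2(\delta/\alpha)e^{-1/(2\alpha)}=o(\alpha\delta).
\]

\emph{Step 2: efficiency.} Let $M(s)=\int m_0(r)e^{-sr}dr$. By Lemma \ref{l1}, $M$ is smooth on $(-1,\infty)$. The second derivative of $\log M$ is a positive variance, so it has a positive minimum $\kappa_0$ on $[0,2]$. By Eq.~\ref{are}, the MDPDE at $s$ satisfies
\begin{equation}\label{logare}
\log\ARE_s=2\log M(s)-\log M(2s)-\log M(0).
\end{equation}
On $[0,1]$ the derivative of this expression is at most $-2\kappa_0s$. Hence
\[
\log\ARE_\beta-\log\ARE_\alpha\ge\kappa_0(\alpha^2-\beta^2)\ge\kappa_0\alpha\delta .
\]
Multiplying $e^{-\beta r}$ by $\ell(ce^r)$ lowers $\int m_0e^{-2\beta r}$. By Lemma \ref{l1}(ii), it lowers $\int m_0e^{-\beta r}\ge M(1)$ by at most $C\mathcal E_b$. Thus
\begin{equation}\label{arel}
\ARE_{\beta,\gamma}\ge(1-C\mathcal E_b)\,\ARE_\beta ,
\end{equation}
with $C$ depending only on $f$ and $b$. Part (a) now follows from Eq.~\ref{small}.

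\emph{Step 3: the difference of the two losses.} By Eq.~\ref{rule},
\begin{equation}\label{g}
g(r):=\frac{1+\alpha}{\alpha\delta}\{\pi_{\beta,\gamma}(r)-\pi_\alpha(r)\}
=\frac{(1+\beta)e^{-\beta r}\ell(ce^r)-(1+\alpha)e^{-\alpha r}}{\delta}.
\end{equation}
We have $\int g=0$. Eq.~\ref{goal} says that $\Delta(t):=\int gq_t$ is positive for all $t>0$, and that its limit $\Delta(\infty)=-\int gS$ is positive.

The set $\{g>0\}$ is an interval. To see this, note that the derivative of $\log\log(1+y)$ with respect to $\log y$ is $y/\{(1+y)\log(1+y)\}$. This is decreasing, because $(1+y)\log(1+y)$ is convex and vanishes at zero. Hence $\log(\pi_{\beta,\gamma}/\pi_\alpha)$ is concave in $r$.

Put $g_*(r)=\{(1+\alpha_*)r-1\}e^{-\alpha_*r}$. Without the factor $\ell$, the last quotient in Eq.~\ref{g} converges pointwise to $g_*$ and is bounded in absolute value by $1+2r$. Together with Eq.~\ref{small}, this gives
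\begin{equation}\label{conv}
\int|g-g_*|\,e^{-(1-b)r}\,dr\to0 .
\end{equation}
The function $g_*(r)e^{-r}$ has integral zero and changes sign exactly once, from negative to positive. Its integral against a nondecreasing, nonconstant function is therefore positive. By Lemma \ref{l1}(i),
\begin{equation}\label{signs}
\int g_*m_t>0\quad\text{for all }t\ge0,\qquad A_*:=-\int g_*S>0 .
\end{equation}

\emph{Step 4: large $t$.} Let $G(r)=\int_0^rg$. The integral of $g_*$ over $(0,\infty)$ equals $\alpha_*^{-2}\in(0,\infty]$, so we can fix $r_1$ with $\int_0^{r_1}g_*>0$. By Eq.~\ref{conv}, eventually $G(r_1)>0$, and then the interval $\{g>0\}$ begins to the left of $r_1$. On $[r_1,\infty)$ the function $G$ may thus increase at first, and is afterwards nonincreasing with limit zero. So $G\ge0$ on $[r_1,\infty)$, and
\[
\Delta(t)=EG(R(\xi-t))-\int gS\ \ge\ -P\{R(\xi-t)\le r_1\}\int_0^{r_1}|g|-\int gS .
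\]
By Eq.~\ref{conv}, $\int_0^{r_1}|g|$ stays bounded and $-\int gS\to A_*$. The probability tends to zero as $t\to\infty$. Hence there is a fixed $t_0$ such that, eventually, $\Delta(t)\ge A_*/2$ for all $t\in[t_0,\infty]$.

\emph{Step 5: bounded $t$.} By Lemma \ref{l1}(ii) and Eq.~\ref{conv}, $\Delta(t)/t^2=\int gm_t$ converges to $\int g_*m_t$ uniformly in $t\in(0,t_0]$. The limit is continuous on $[0,t_0]$ by dominated convergence, and is positive there by Eq.~\ref{signs}. So eventually $\Delta>0$ on $(0,t_0]$. This proves Eq.~\ref{goal}.
\end{proof}

\subsection*{Proof of Theorem \ref{t3}}

\begin{proof}
(a) A Taylor expansion of Eq.~\ref{logare} gives the result, with $C_1=(\log M)''(0)$.

(b) Put $h_w=\int\pi_wm_0$. By Lemma \ref{l1}(ii), $D_w(t)/t^2$ is bounded and tends to $h_w$ as $t\to0$. Dominated convergence gives $\bar D_w(v)=(h_w+o(1))v^T\Sigma v$ as $v\to0$. The compact sets in Lemma \ref{l2} shrink to the origin as $\epsilon\to0$. Hence $\MB_w(\epsilon)^2$ is asymptotic to $\epsilon/h_w$ times a constant that depends only on $\Sigma$ and the norm. The hypothesis therefore implies $h_w\ge h_\alpha$. This is the type of constraint studied in \cite{yz}.

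Let $m=m_0/M(0)$, which is a probability density, and put $\bar\pi=\int\pi_wm$. By Jensen's inequality, $\bar\pi\ge\alpha\int e^{-\alpha r}m\ge\alpha e^{-C\alpha}$. So $L:=2+1/\bar\pi\le1/\alpha+C$. Since $\int\pi_w=1$, we have $\int_1^L(1-\pi_w/\bar\pi)\,dr\ge1$. Lemma \ref{l1}(i) gives $1/m(r)\le Ce^r$ for $r\ge1$. By the Cauchy--Schwarz inequality and Eq.~\ref{are},
\[
1\le\int\Big(1-\frac{\pi_w}{\bar\pi}\Big)^2m\ \int_1^L\frac{dr}{m(r)}
\le\Big(\frac1{\ARE_w}-1\Big)Ce^{1/\alpha}.
\]
Thus $1-\ARE_w\ge(1+Ce^{1/\alpha})^{-1}$, which proves (b).

(c) Fix $b\in(0,1/2)$. By Eq.~\ref{ell}, $1-\ell(y)\le y^{1-2b}$, so $\mathcal E_b\le c^{1-2b}/b$. Eq.~\ref{cbound} gives $c\le e^{2-1/\alpha}$. By Eq.~\ref{arel} and part (a),
\[
1-\ARE_{\beta,\gamma}=O(\beta^2)+O\big(e^{-(1-2b)/\alpha}\big).
\]
As $b$ is arbitrary, this is the required upper bound. For $\alpha\le\delta_0$, Theorem \ref{t2} shows that part (b) applies to $w_{\beta,\gamma}$, and this gives the lower bound.
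\end{proof}

\subsection*{Proof of Proposition \ref{p1}}

\begin{proof}
By rescaling we may take $f$ to be standard normal. Define $g$ and $\Delta$ as in Step 3 of the proof of Theorem \ref{t2}. It is enough to show that $\Delta>0$ on $(0,\infty]$.

Here $m_0$ is proportional to the density of $T$. So Eq.~\ref{check} says that $\int gm_0>0$, and hence $\Delta(t)>0$ for small $t>0$. Since $\ell<1$ and $e^rS(r)$ is nonincreasing,
\[
\int(1+\beta)e^{-\beta r}\ell(ce^r)S<\int(1+\beta)e^{-(1+\beta)r}e^rS\le\int(1+\alpha)e^{-(1+\alpha)r}e^rS ,
\]
and hence $\Delta(\infty)>0$. If $\Delta(t)\le0$ for some $t>0$, then $\Delta'$ takes the signs $+,-,+$ in this order. Now
\[
\Delta'(t)=2f(t)\int g(r)e^{-r}\sinh(t\sqrt{2r})\,dr .
\]
The kernel $\sinh(xy)$ is totally positive on $(0,\infty)^2$, being a power series in $xy$ with nonnegative coefficients. We use the variation diminishing theorem \cite[Chapter 5]{karlin}: the transform of a function by a totally positive kernel has no more sign changes than the function, and if the two numbers are equal, the signs occur in the same order. As $\{g>0\}$ is an interval, $g$ has at most two sign changes, and if it has two, their order is $-,+,-$. This rules out the order $+,-,+$ for $\Delta'$.
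\end{proof}

\subsection*{Proof of Theorem \ref{t4}}

Parts (b) and (c) rest on a maximum principle, of the kind familiar from the theory of harmonic functions of random walks.

\begin{lem}\label{l3}
Let $U$ be positive, continuous and bounded on $[s_0,\infty)$. Suppose that, for a constant $\Gamma$,
\begin{equation}\label{sub}
\sqrt{2r}\,U(s+r)\le\Gamma\,EU(s+T)\qquad\text{for all }s\ge s_0,\ r>0 .
\end{equation}
Let $\bar a\in(0,\infty]$ be such that $\Gamma<\Gamma_a$ for all $a\in(0,\bar a)$. Then for each such $a$,
\[
\sup_{z\ge s_0}e^{az}U(z)=\max_{s_0\le z\le s_0+1/(2a)}e^{az}U(z).
\]
\end{lem}

\begin{proof}
Put $P_rF(z)=\Gamma(2r)^{-1/2}EF(z-r+T)$, so that $U\le P_rU$ on $[s_0+r,\infty)$. For $a>-1$, the operator $P_r$ multiplies the function $e^{-az}$ by
\[
\lambda_r(a)=\Gamma(2r)^{-1/2}e^{ar}(1+a)^{-k}.
\]
We have $\lambda_{1/(2a)}(a)=\Gamma/\Gamma_a$ for $a>0$, and $\lambda_r(0)<1$ for large $r$.

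Let $a_*\ge0$ be the supremum of those $a$ for which $e^{az}U(z)$ is bounded, and suppose that $a_*<\bar a$. Then there are $r>0$ and $-1<a_-<a_*<a_+$ with $\lambda_r(a_\pm)<1$. Choose $C$ so that $U(z)\le Ce^{-a_+z}$ on $[s_0,s_0+r]$. For $\tau>0$ put $F(z)=Ce^{-a_+z}+\tau e^{-a_-z}$, so that $P_rF<F$. The ratio $U/F$ tends to zero at infinity and therefore attains a positive maximum $N$. At a maximizer $z\ge s_0+r$ we would have
\[
U(z)\le P_rU(z)\le NP_rF(z)<NF(z)=U(z).
\]
So the maximum is attained in $[s_0,s_0+r]$, and $N\le1$. Letting $\tau\to0$ gives $U(z)\le Ce^{-a_+z}$ for all $z\ge s_0$, contrary to the definition of $a_*$. Hence $a_*\ge\bar a$.

For $a\in(0,\bar a)$, the supremum $N_a$ of $e^{az}U(z)$ is thus finite. For $z\ge s_0+1/(2a)$, the inequality $U\le P_{1/(2a)}U$ gives $e^{az}U(z)\le(\Gamma/\Gamma_a)N_a$. As $\Gamma/\Gamma_a<1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
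(a) Define
\[
h_0(y)=\begin{cases}1,&y\le0,\\ e^{\alpha y/2},&0\le y\le y_0,\\ e^{\alpha y_0/2-(y-y_0)},&y\ge y_0,\end{cases}
\]
with $y_0$ so large that $C_0:=\int_0^\infty\{h_0(y)-1\}e^{-(1+\alpha)y}dy>0$. For any $A$, the function $W(z)=e^{-\alpha z}h_0(z-A)$ is strictly decreasing and is $O(e^{-(1+\alpha)z})$ at infinity. So it defines a $\phi$-weight. At scale $\sigma$, an observation receives a weight proportional to $e^{-\alpha\varrho}h_0(\varrho-x)$, where $\varrho=\|Z\|^2/2$ and $x=A-s(\sigma)\ge A-s(\sigma_1)$. Since we may choose $A$ freely, it is enough to prove the inequalities for all large $x$.

The variable $\varrho$ is gamma distributed with shape $d/2$. Let $\omega(x)$ be its density at $x$ multiplied by $e^{-\alpha x}$. For $j=0,1,2$, dominated convergence gives, as $x\to\infty$,
\begin{align*}
E[\varrho^je^{-\alpha\varrho}\{h_0(\varrho-x)-1\}]&=(C_0+o(1))\,x^j\omega(x),\\
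E[\varrho^je^{-2\alpha\varrho}\{h_0(\varrho-x)^2-1\}]&=o(\omega(x)).
\end{align*}
The standardized scores are $Z$ for $\mu$ and $2\varrho-d$ for $\sigma$. The two blocks can be treated separately, and in each block $J$ and $K$ are scalar. Take $j=1$ for $\mu$ and $j=2$ for $\sigma$. In comparison with the DPD, $J$ increases by at least a positive multiple of $x^j\omega(x)$, whereas $\zeta$ and $K$ change by $O(x^{j-1}\omega(x))$. So the variance $K/J^2$ is strictly smaller for large $x$.

The gross error sensitivity is $N/J$, where $N$ is the supremum of the norm of the weighted score minus $\zeta$. On $\{\varrho\le x\}$ the weight is that of the DPD, so this norm is at most $N_\alpha+O(x^{j-1}\omega(x))$. On $\{\varrho>x\}$ it is at most $\|\zeta_\alpha\|+o(1)$. Moreover $\|\zeta_\alpha\|<N_\alpha$, as in Step 1 of the proof of Theorem \ref{t1}. Hence $N\le N_\alpha+O(x^{j-1}\omega(x))$, and $N/J$ is also strictly smaller for large $x$.

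\medskip
(b) Put $s_0=s(\sigma_0)$. By Eq.~\ref{norm}, $W$ satisfies Eq.~\ref{sub} with $\Gamma=\Gamma_\alpha$. The case $s=s_0$, together with continuity, shows that $W$ is bounded on $[s_0,\infty)$. For $j=1,2$ define
\[
h(z)=e^{\alpha z}W(z),\qquad T_j=\frac{T}{1+j\alpha},\qquad g_j(s)=Eh(s+T_j).
\]
The functions $g_j$ are finite and continuous on $[s_0,\infty)$, and
\begin{align*}
EW(s+T)&=e^{-\alpha s}(1+\alpha)^{-k}g_1(s),\\
E[W(s+T)^2]&=e^{-2\alpha s}(1+2\alpha)^{-k}E[h(s+T_2)^2].
\end{align*}
Jensen's inequality and the two hypotheses, the second taken at $r=1/(2\alpha)$, give for all $s\ge s_0$
\begin{equation}\label{two}
g_2(s)^2\le E[h(s+T_2)^2]\le g_1(s)^2,\qquad h\Big(s+\frac1{2\alpha}\Big)\le g_1(s).
\end{equation}

The function $U(s)=EW(s+T)$ inherits Eq.~\ref{sub} by averaging. Since $\alpha\le1/(d+1)$, we have $\Gamma_\alpha<\Gamma_a$ for all $a\in(0,\alpha)$. Apply Lemma \ref{l3} to $U$ and let $a\uparrow\alpha$. This shows that $g_1$ attains a finite maximum $\bar g$ on $[s_0,\infty)$. Let $s_1$ be its smallest maximizer.

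We now use the self-decomposability of the gamma distribution. The L\'evy density of $T_j$ is $ke^{-(1+j\alpha)y}/y$. Hence $T_1$ is distributed as $T_2+T_0$, where $T_0$ is independent of $T_2$ and is compound Poisson with L\'evy density
\[
k\,\frac{e^{-(1+\alpha)y}-e^{-(1+2\alpha)y}}{y}>0,\qquad y>0 .
\]
In particular, $T_0$ has support $[0,\infty)$. We have $\bar g=g_1(s_1)=Eg_2(s_1+T_0)$, while $g_2\le g_1\le\bar g$ by Eq.~\ref{two}. By continuity, $g_2=g_1=\bar g$ on $[s_1,\infty)$. The first part of Eq.~\ref{two} now shows that $h(s_1+T_2)$ has variance zero. So $h=\bar g$ on $[s_1,\infty)$.

If $s_1>s_0$, choose $s\in[s_0,s_1)$ with $s+1/(2\alpha)\ge s_1$. The second part of Eq.~\ref{two} gives $g_1(s)\ge\bar g$, which contradicts the choice of $s_1$. Thus $s_1=s_0$, and $w(t)=\bar g\,t^\alpha$ for $t\le e^{-s_0}$.

\medskip
(c) Suppose that $\Gamma:=\sup_{\sigma\ge\sigma_0}\Gamma_w(\sigma)<\Gamma_{1/(d+1)}$. As in (b), $W$ is bounded on $[s_0,\infty)$ and satisfies Eq.~\ref{sub}. Lemma \ref{l3} now applies to $W$ with $\bar a=\infty$. It gives $W(s_0+1)\le e^{1/2-a}\sup_{z\ge s_0}W(z)$ for every $a>0$. This contradicts the positivity of $W$.
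\end{proof}

\end{document}
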